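# Lossless Compression of Symmetric Coordinate-Wise Mechanisms under $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated data analytics in which each user randomly rounds every coordinate of a bounded vector to one of two values and passes it through a symmetric noisy channel. The stochastic sign and ternary compressors have this form. We ask how many bits are needed if compression may change neither the output distribution nor the local $f$-differential privacy (DP) guarantee, against a server that sees the message and all shared randomness. With shared randomness that is independent of the data, we show that the optimal expected length lies between the Shannon capacity $\mathsf C$ of the mechanism and $\mathsf C+O(1+\sqrt{\mathsf C\log(2+\mathsf C)})$. The constant depends on neither the dimension nor the tradeoff function. In particular, the ternary compressor with nominal Gaussian privacy parameter $\mu$ can be sent in $O(1+\mu^2)$ expected bits at every sparsity level, with its exact privacy curve unchanged. The proof rests on a monotonicity condition on the encoder. Some restriction on the mechanism is necessary: randomized response on three letters can need $\Omega(\sqrt d)$ bits in dimension $d$ while its capacity stays bounded.

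## 1 Introduction

In federated data analytics, a server estimates statistics of vectors that remain on user devices. Each report should be short, private and accurate. Discrete-valued mechanisms such as binomial noise [4] and the binomial mechanism [5] address these goals together, and the optimal order of the mean square error (MSE) is known under pure local DP [3].

Jin et al. [1] studied this tradeoff through $f$-DP [2], which records the whole curve of type I and type II errors available to an attacker. They computed the exact curves of several discrete mechanisms and proposed a ternary compressor. Its MSE and its limiting Gaussian privacy parameter can be held fixed while its output becomes sparser, which suggests that savings in communication cost nothing. However, the statement relies on a central limit approximation. Sparsifying changes the exact curve, and the approximation needs many transmitted coordinates.

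This leaves a basic question. *Once a mechanism has been chosen for its accuracy and its exact privacy curve, how few bits suffice to keep both?* Without the privacy requirement, the answer is essentially the capacity of the mechanism [6, 7]. The usual codes select an output from a shared list, however, and the server learns something from the entries that were passed over.

**Our contributions.** We answer the question, up to a lower-order term, for every mechanism that rounds each coordinate to two values and applies a channel with a symmetric tradeoff function. We work in the local model, allow data-independent shared randomness, and count expected length.

- We give a monotonicity condition under which an exact simulation of randomized response keeps its entire tradeoff function. When all coordinates have the same noise level, the condition is also necessary (Section 4).
- We construct two monotone encoders. The first nearly simulates the mechanism at close to capacity. The second removes the remaining error with no dependence on the dimension (Section 5).
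- Together they give exact simulation and unchanged $f$-DP with $\mathsf C+O(1+\sqrt{\mathsf C\log(2+\mathsf C)})$ bits, against a lower bound of $\mathsf C$. No bound in terms of capacity alone holds for three-letter inputs (Section 6).

## 2 Related Work

Channel simulation reproduces a prescribed output law with about as many bits as the mutual information [6, 7]. Among private versions, Feldman and Talwar [8] use rejection sampling and a pseudorandom generator. Shah et al. [10] use minimal random coding [9], which doubles $\epsilon$ in general, and modify it to keep $\epsilon$ for cap-based mechanisms. Both approaches approximate the output law.

The Poisson private representation of Liu et al. [11] is exact and close to capacity for arbitrary mechanisms. It turns $(\epsilon,\delta)$-DP into $(2\alpha\epsilon,2\delta)$-DP for a parameter $\alpha>1$. The loss in $\epsilon$ can be reduced at the price of more bits and a larger $\delta$. Recent work makes private simulation faster, with a $2\alpha$ loss [12] or in the central model [13].

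Closest in spirit is the work of Bang and Lee [14]. For randomized response on sparse inputs, they determine the fixed message length needed for exact output with the same pure $\epsilon$, and find that it grows doubly logarithmically with the dimension. They also study full equivalence of the transcript and the output. We consider dense inputs and expected length, and preserve every $(\epsilon,\delta)$ guarantee at once. Our Lemma 2 is an $f$-DP counterpart of their rigidity lemma.

Several ingredients come from earlier work. Algorithm 1 is minimal random coding [9] with a codebook closed under negation, sized as in importance sampling [18]. Algorithm 2 hashes coordinates as in CountSketch [15]. Completing an approximate simulation by a rare residual component is a known device [16], and our repeated halving of the residual follows Keane and O'Brien [17]. The work here lies in carrying out these steps without changing the tradeoff function.

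## 3 Problem Setup and Preliminaries

### 3.1 $f$-Differential Privacy

For distributions $P$ and $Q$, the tradeoff function $T(P,Q)(\alpha)$ is the smallest type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. A mechanism $\mathcal M$ is locally $f$-DP if $T(\mathcal M(x),\mathcal M(x'))\ge f$ for all inputs $x,x'$. The tensor product is defined by $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$, and it is monotone in each factor [2].

We work with the *overlap*
$$O_\lambda(P,Q)=\int\min(\lambda\,dP,dQ)=\min_\alpha\{\lambda\alpha+T(P,Q)(\alpha)\},\qquad\lambda>0.$$
It is jointly concave in $(P,Q)$. Since tradeoff functions are convex, continuous and nonincreasing, convex duality gives the following.

**Lemma 1** (cf. [2]). *$T(P,Q)\ge T(P',Q')$ if and only if $O_\lambda(P,Q)\ge O_\lambda(P',Q')$ for all $\lambda>0$.*

### 3.2 Problem Setup

**Definition 1 (Symmetric coordinate-wise mechanism).** For $i\le d$, let $P_i^+,P_i^-$ be distributions on a standard Borel space with $f_i=T(P_i^+,P_i^-)=T(P_i^-,P_i^+)$. On input $x\in[-c,c]^d$, the mechanism outputs independent
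$$Y_i\sim\frac{c+x_i}{2c}P_i^++\frac{c-x_i}{2c}P_i^-.$$

Its tight guarantee is $f=f_1\otimes\cdots\otimes f_d$, attained at opposite corners. Its capacity $\mathsf C$ is the mutual information $I(X;Y)$, in bits, for $X$ uniform on $\{-c,c\}^d$.

**Definition 2 (Lossless compressor).** The user and the server share a random variable $W$ that is independent of the input. Using private randomness, the user sends a message $M$ from a prefix-free set that may depend on $W$. The server computes an output from its *view* $(W,M)$. The *cost* is $\sup_x\mathbb E_x|M|$.

The compressor is *lossless* for a mechanism $\mathcal M$ with tight guarantee $f$ if its output has exactly the law $\mathcal M(x)$ for every $x$, and the map $x\mapsto(W,M)$ is locally $f$-DP.

Users run independent copies, so it suffices to study one user. Products of vectors are coordinate-wise, and $x^{(i)}$ is $x$ with coordinate $i$ negated. The binary entropy is $h_2$. The letter $K$ and the $O(\cdot)$ notation denote absolute constants.

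## 4 Tight $f$-DP Analysis for Monotone Encoders

Every mechanism in Definition 1 reduces to randomized response with public weights (Section B.4), so we treat that case first. Fix $\ell\in(0,\infty)^d$ and put
$$\mathcal A=\prod_i\{-\ell_i,\ell_i\},\qquad s(a)=\sum_ia_i,\qquad\kappa=\prod_i\cosh\ell_i,\qquad P(a)=\frac{e^{s(a)}}{2^d\kappa}.$$
On input $x\in\{\pm1\}^d$, the mechanism $\mathrm{RR}_\ell$ outputs $y\in\{\pm1\}^d$ with probability $P_x(y)=P(\ell xy)$. We write
$$V=\max\Big\{1,\sum_i\ell_i^2\Big\},\qquad I=\sum_iI_i,\qquad I_i=\Big(1-h_2\Big(\frac1{1+e^{2\ell_i}}\Big)\Big)\ln2 .$$
Thus $I$ is the capacity in nats.

**Definition 3 (Monotone encoder).** Consider countably many codewords $z_k\in\{\pm1\}^d$, where $k$ is sent with probability $p_x(k)=w_k(x)e^{s(\ell xz_k)}$. The encoder is *monotone* if, for all $k,x,i$,
$$w_k(-x)=w_k(x),\qquad w_k(x^{(i)})\le e^{2\ell_i}w_k(x).\tag{1}$$
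The *profile* $u$ of a randomly chosen encoder is the density, with respect to $P$, of $\ell Xz_k$ when $X$ is uniform and $k\sim p_X$.

By (1), changing $x_i$ to agree with $z_k$ never lowers $p_x(k)$. The profile equals $u(a)=\kappa\,\mathbb E\sum_kw_k(\operatorname{sign}(a)z_k)$, so it is even. A public mixture of encoders has the corresponding mixture of profiles.

**Theorem 1.** *(a) Let a random monotone encoder have profile $u\equiv1$. Share the encoder and an independent uniform $g\in\{\pm1\}^d$, send $k\sim p_{xg}$, and output $gz_k$. This is a lossless compressor for $\mathrm{RR}_\ell$.*

*(b) If all $\ell_i$ are equal, then the encoder of every lossless compressor for $\mathrm{RR}_\ell$ is monotone for almost every $W$.*

**Remark 1.** Part (b) comes from the piecewise linear shape of discrete tradeoff functions. The curve of two inputs that differ in $d-1$ coordinates touches the worst-case curve. The extra leakage must therefore be bounded for almost every codebook, however unlikely. A central limit approximation cannot detect this constraint.

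## 5 The Proposed Compressor

By Theorem 1, it remains to write the constant function $1$ as a mixture of profiles of short monotone encoders.

### 5.1 The Signed Codebook

> **Algorithm 1 (Signed codebook).**
> **Shared:** independent uniform $z_1,\dots,z_N\in\{\pm1\}^d$.
> **Encoding:** send $(k,b)\in[N]\times\{\pm1\}$ with probability proportional to $e^{b\,s(\ell xz_k)}$. The codeword is $bz_k$.

Here $w_{k,b}(x)=1/\sum_j2\cosh s(\ell xz_j)$, which satisfies (1). Choosing $N$ at random leaves a residual that is both small and slowly varying.

**Theorem 2.** *For $0<\eta\le1/2$, there is a public mixture of Algorithm 1 over $N$ that uses at most*
$$I\log_2e+O\big(\sqrt{I\ln(V/\eta)}+\ln(V/\eta)\big)$$
*bits, and whose profile $u$ satisfies $1=(1-\eta)u+\eta r$, where*
$$r\ge\tfrac12,\qquad|\ln r(a)-\ln r(a')|\le\tfrac1{1000}|s(a)-s(a')|.$$

**Remark 2.** The $d$-bit encoder $p_x(y)=r(\ell xy)P_x(y)$ is monotone with profile $r$. Using it with probability $\eta=1/(2d)$ already gives a lossless compressor, with an overhead that grows with $\log d$. The next encoder removes this dependence.

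### 5.2 The Hashed Sign Encoder

Give $\mathbb R^d$ the norm $\|a\|=|s(a)|+|a|_2$, where $|\cdot|_2$ is the Euclidean norm. Write $\operatorname{Lip}$ for Lipschitz constants with respect to $\|\cdot\|$.

> **Algorithm 2 (Hashed signs).**
> **Parameters:** a positive even function $r$ on $\mathcal A$, an integer $t\ge V$, and $m=t^{200}$. For $a\in\mathbb R^d$, set
> $$\rho(a)=\exp\Big(\min_{a'\in\mathcal A}\Big\{\ln r(a')+\frac{\|a-a'\|}{500}\Big\}-\frac{|s(a)|}{t^2}\Big).$$
> **Shared:** a partition of the coordinates. Each *heavy* coordinate ($\ell_i>t^{-5}$) is its own block. Each *light* coordinate goes independently and uniformly into one of $m$ further blocks. Let $j(i)$ be the block of $i$.
> **Clipping:** put $a=\ell x$, $E_j=\sum_{j(i)=j}a_i$ and $v_j=\sum_{j(i)=j}\ell_i^2$. Let $\phi_j=1$ for heavy blocks and $\phi_j=\min\{1,(2-|E_j|-\sqrt{v_j})_+\}$ for light blocks. Put $\hat a_i=\phi_{j(i)}a_i$.
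> **Encoding:** send one sign $b_j$ per block. The codeword is $\zeta=(b_{j(i)})_i$, and $b$ has probability proportional to $e^{s(a\zeta)}\rho(\hat a\zeta)$.

The factor $\rho$ steers the profile toward $r$. A block with large $|E_j|$ has almost no room left in (1), and clipping removes its influence on $\rho$.

**Theorem 3.** *There are absolute constants $K,t_0$ with the following property. Let $r$ be even, with $\mathbb E_Pr=1$, $r\ge1/4$ and $\operatorname{Lip}(\ln r)\le1/500$. For every integer $t\ge\max\{t_0,V\}$, Algorithm 2 is monotone, uses at most $2t^{200}$ bits, and has a profile $u$ with*
$$u/r\le1+K/t,\qquad\operatorname{Lip}(u/r)\le K/t\qquad\text{on all of }\mathcal A.$$

Hence $r=\frac12u+\frac12(2r-u)$, and the new residual $2r-u$ is almost as regular as $r$. Repeating this step represents $r$ exactly.

## 6 Breaking the Communication-Privacy-Accuracy Tradeoff without Approximation

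**Theorem 4.** *Every symmetric coordinate-wise mechanism, in every dimension, has a lossless compressor of cost at most*
$$\mathsf C+K\Big(1+\sqrt{\mathsf C\log_2(2+\mathsf C)}\Big),$$
*where $K$ is an absolute constant. The message length is a function of $W$ alone. Every compressor with the same output law, private or not, has cost at least $\mathsf C$.*

**Example 1 (Ternary and sign compressors).** For $B\ge A>c$, the ternary compressor of [1] outputs $\pm1$ with probability $(A\pm x_i)/(2B)$ and $0$ otherwise. The case $A=B$ is the stochastic sign compressor. Definition 1 applies, with
$$\mathsf C=\frac{dA}{B}\Big(1-h_2\Big(\frac{A+c}{2A}\Big)\Big).$$

**Example 2 (Binomial mechanism).** Let $Y_i\sim\mathrm{Binom}(n,\frac12+\theta x_i/c)$ with $0<\theta<1/2$ [5]. Repeat each coordinate $n$ times, apply Theorem 4, and let the server add the bits. The sums are sufficient statistics for a pair of opposite corners, so the tight guarantee is unchanged. The cost is $O(1+dn\theta^2)$.

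**Example 3 (Additive noise on two levels).** Theorem 4 covers any symmetric noise added after rounding to two levels. This includes Gaussian, Laplace, discrete Gaussian and Skellam noise, and binomial noise with success probability $1/2$.

For mean estimation, $B$ times the ternary output is unbiased, with MSE $ABd-|x|_2^2$. Its nominal Gaussian privacy parameter is $\mu=2c\sqrt d/\sqrt{AB-c^2}$ [1].

**Corollary 1.** *Let $b^*=dc^2/(2AB\ln2)$, so that $b^*\le\mu^2/(8\ln2)$. The ternary compressor has a lossless compressor of cost*
$$(1+c^2/A^2)\,b^*+O\big(1+\sqrt{b^*\log(2+b^*)}\big)$$
*or less. Every unbiased compressor on $[-c,c]^d$ whose MSE is at most $ABd-|x|_2^2$ for all $x$ has cost at least $b^*$.*

**Discussion.** Sending the ternary output directly takes $(\log_2d+1)dA/B$ expected bits, or $dA/B$ if the support is shared [1]. For $c\ll B$, the central limit error bound in [1, Theorem 5] has order $(dA/B)^{-1/2}$, so fewer bits also mean a weaker certificate. Corollary 1 separates the two choices. One may pick $A$ and $B$ for accuracy and privacy alone, including the dense choice $A=B$, and then send $O(1+\mu^2)$ bits. When $c/A\to0$ and $b^*\to\infty$, the cost is $(1+o(1))b^*$. This is optimal even among non-private unbiased schemes of the same accuracy.

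**Optimality of the scope.** Theorem 4 does not extend to all coordinate-wise mechanisms.

**Theorem 5.** *On inputs $x\in\{1,2,3\}^d$, let the $Y_i\in\{1,2,3\}$ be independent with $\Pr(Y_i=y)\propto e^{\epsilon\mathbf 1\{y=x_i\}}$. The capacity is at most $d\epsilon^2\log_2e$, but every lossless compressor has cost at least $2\epsilon d\log_2e/(e^\epsilon+2)$. For $\epsilon=d^{-1/2}$, these quantities are $O(1)$ and $\Omega(\sqrt d)$.*

## 7 Limitation

The privacy guarantee concerns the joint law of $(W,M)$, so $W$ must be generated honestly and independently of the data. We preserve the worst-case tradeoff function, and not the better curves of nearby inputs. Asymmetric channels, and additive noise on more than two input levels, are not covered.

Counting expected length is necessary. An exact simulation of $\mathrm{RR}_\ell$ with at most $N$ messages has $N\ge\sum_yP_y(y)=\prod_i(1+\tanh\ell_i)$, which means $\Omega(\sqrt d)$ bits when $\ell_i=d^{-1/2}$.

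Our constants are large, and we make no claim of computational efficiency. The exact order of the second term in Theorem 4 remains open.

## 8 Conclusion

For symmetric coordinate-wise mechanisms with shared randomness, keeping the exact output law and the exact local $f$-DP guarantee costs, to first order, no more expected bits than keeping the output law alone. Within this class, a mechanism can be designed for privacy and accuracy, and its capacity then determines its communication cost.

# Supplementary Material

## A Overlaps for a Generic Compressor

Write $p_x(k)$ for the probability of message $k$ given $W$. The overlap of the views under $x$ and $x'$ is
$$O_\lambda(x,x')=\mathbb E_W\sum_k\min\{\lambda p_x(k),p_{x'}(k)\}.\tag{2}$$

**Lemma 2.** *Let a compressor have strictly positive output laws $P_x,P_{x'}$ on a finite set, and suppose $O_\lambda(x,x')\ge O_\lambda(P_x,P_{x'})$. Then, almost surely, every message $k$ with output $y$ satisfies*
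$$P_{x'}(y)\le\lambda P_x(y)\Rightarrow p_{x'}(k)\le\lambda p_x(k),\qquad P_{x'}(y)\ge\lambda P_x(y)\Rightarrow p_{x'}(k)\ge\lambda p_x(k).$$
*If the hypothesis holds for all $\lambda$, then $p_{x'}(k)/P_{x'}(y)=p_x(k)/P_x(y)$ almost surely.*

*Proof.* The terms of (2) with output $y$ contribute at most $\min\{\lambda P_x(y),P_{x'}(y)\}$. The hypothesis forces equality for every $y$. Equality with $P_{x'}(y)$ requires the minimum in (2) to be $p_{x'}(k)$ almost surely on those terms, and likewise for $\lambda P_x(y)$. The last claim follows by taking all rational $\lambda$. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

**(a)** Since $xg$ is uniform and $u\equiv1$, the vector $\ell xgz_k$ has law $P$. So the output has law $P_x$.

Suppose $x_i=x'_i$. In (2), fix the encoder, the message $k$ and all coordinates of $g$ except $g_i$. Let $A_\pm$ be the value of $\lambda p_{xg}(k)$ when $(xg)_i=\pm z_{k,i}$, and define $B_\pm$ in the same way from $p_{x'g}(k)$. Monotonicity gives $A_+\ge A_-$ and $B_+\ge B_-$. Hence
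$$\min(A_+,B_+)+\min(A_-,B_-)\ge\min(A_+,B_-)+\min(A_-,B_+).$$
The left side is the sum over $g_i$ for the pair $(x,x')$. The right side is the same sum after negating $x'_i$. Negating the agreeing coordinates one at a time gives $O_\lambda(x,x')\ge O_\lambda(x,-x)$.

Since $w_k$ is even, $p_{-xg}(k)=p_{xg}(k)e^{-2s(\ell xgz_k)}$. Therefore
$$O_\lambda(x,-x)=\mathbb E_P\min\{\lambda,e^{-2s}\}=O_\lambda(P_x,P_{-x}),$$
and Lemma 1 applies.

**(b)** Write $\ell$ for the common weight. Lemma 2 for the pair $(x,-x)$ gives $w_k(-x)=w_k(x)$.

Now let $x'=-x^{(i)}$ and $\sigma(y)=\ell\sum_{j\ne i}x_jy_j$. Then $P_{x'}(y)/P_x(y)=e^{-2\sigma}$, while $P_{-x}(y)/P_x(y)=e^{-2\sigma\pm2\ell}$ according to $y_i$.

Take $\lambda=e^{-2\ell n}$ with $n\equiv d\pmod2$. The integer $\sigma/\ell$ has the other parity, so these three ratios lie weakly on the same side of $\lambda$. The laws $P_{x'}$ and $P_{-x}$ agree on the coordinates other than $i$. Summing over $y_i$ thus gives $O_\lambda(P_x,P_{x'})=O_\lambda(P_x,P_{-x})$.

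By losslessness, Lemma 2 applies to $(x,x')$ for each such $\lambda$. Taking $n=\sigma(z_k)/\ell\pm1$ yields
$$e^{-2\ell}w_k(x)\le w_k(x')\le e^{2\ell}w_k(x).$$
Finally, $w_k(x')=w_k(x^{(i)})$ by evenness. ∎

### B.2 Proof of Theorem 2

Let $Q$ be uniform on $\mathcal A$ and $L=\cosh(s)/\kappa$. Then $\mathbb E_QL=1$ and $L\ge1/\kappa$. Conditioning on the selected codeword shows that Algorithm 1 has profile
$$u_N(s)=\mathbb E\frac{N}{L(s)+S},$$
where $S$ is a sum of $N-1$ independent copies of $L$ under $Q$. Put $\gamma=1/18000$, $\delta=\gamma\eta$ and $\xi=\ln(8/\delta)$.

**Step 1: the size of the codebook.** Let $U_i=1\pm\tanh\ell_i$ with equal probabilities, and let $\varphi_i(\beta)=\mathbb EU_i^{1+\beta}$. Then $\varphi_i(0)=1$ and $\varphi_i'(0)=I_i$. For $0\le\beta\le1$, the inequality $y\ln^2y\le(y-1)^2$ and Pinsker's inequality give
$$\varphi_i''(\beta)\le2\tanh^2\ell_i\le4I_i.$$
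Hence $\mathbb E_P(e^s/\kappa)^\beta=\prod_i\varphi_i(\beta)\le e^{\beta I+2\beta^2I}$.

Define $\Theta$ by $\ln\Theta=I+2\sqrt{2I\xi}+2\xi$. Markov's inequality with $\beta=\min\{1,\sqrt{\xi/(2I)}\}$ gives $P(e^s/\kappa>\Theta)\le\delta/8$. Also $P(e^{-s}/\kappa>\Theta)\le1/\Theta\le\delta/8$. Therefore
$$\mathbb E_Q[L\mathbf 1\{L>\Theta\}]=P(L>\Theta)\le\delta/4.$$

Apply the multiplicative Chernoff bound to copies of $\min(L,\Theta)$, whose mean is at least $1-\delta/4$. For $N\ge N_0=\lceil K\Theta\delta^{-2}\ln(2\kappa/\delta)\rceil$, it gives $\Pr(S<(1-\delta)N)\le\delta/\kappa$. We always have $L+S\ge N/\kappa$ and $|dL/ds|\le L$. It follows that
$$u_N\le\frac N{L+N}+3\delta,\qquad\Big|\frac{du_N}{ds}\Big|\le\frac{4NL}{(L+N)^2}+\delta.\tag{3}$$

**Step 2: mixing over $N$.** Let $N_j=2^jN_0$ for $0\le j\le J=\lceil\ln(1/\delta)/\ln(1+\gamma)\rceil$. Choose $q_j\propto(1+\gamma)^j$ with $\sum_jq_j=1-\eta$. Then $q_0\le\delta$ and $q_j-q_{j-1}\le\gamma q_j$.

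Use $N_j$ with probability $q_j/(1-\eta)$, so that $\eta r=1-\sum_jq_ju_{N_j}$. With $y_j=L/(L+2^jN_0)$, (3) gives
$$\eta r\ge\eta/2+\sum_jq_jy_j.$$
Moreover, $N_jL/(L+N_j)^2\le2(y_j-y_{j+1})$. Summation by parts yields
$$\eta\Big|\frac{dr}{ds}\Big|\le8\Big(q_0+\gamma\sum_jq_jy_j\Big)+\delta\le18\gamma\,\eta r=\frac{\eta r}{1000}.$$
The message has at most $\lceil\log_2(2N_J)\rceil$ bits. Since $\ln\kappa\le V/2$, this is the stated bound. ∎

### B.3 Proof of Theorem 3

Take $t_0$ large, and recall that $1\le V\le t$. Put $\gamma=1/250$ and $\chi(a)=e^{-|s(a)|/t^2}$. On $\mathbb R^d$, the function $\rho$ is even, $\operatorname{Lip}(\ln\rho)\le\gamma$ and $\rho\ge\chi/4$. On $\mathcal A$, we have $\rho=r\chi$. There are at most $Vt^{10}\le t^{11}$ heavy coordinates, so there are at most $2m$ blocks.

Call $a\in\mathcal A$ *central* if $|s(a)|\le t^4$. For $a,a'\in\mathcal A$, write $\Delta=a-a'$ and $D=\|\Delta\|$. Let $s_{\rm L}$ denote summation over light coordinates. Removing the heavy coordinates gives
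$$|s_{\rm L}(\Delta)|\le t^6D,\qquad|s_{\rm L}(a)|\le t^4+Vt^5\le2t^6\quad\text{for central }a.\tag{4}$$

**Step 1: monotonicity.** Let $\mathbb E^a$ average over independent signs $b_j$ with means $\tanh E_j$, and put $\bar\rho(a)=\mathbb E^a\rho(\hat a\zeta)$. For $a=\ell x$,
$$w_b(x)=\frac{\rho(\hat a\zeta)}{\bar\rho(a)\prod_j2\cosh E_j}.$$
Negating $a$ on any whole block leaves the $\phi_j$ and the denominator unchanged. Since $\rho$ is even, $w_b$ is even. Negating a heavy coordinate changes only the numerator, by a factor of at most $e^{4\gamma\ell_i}$.

For a light coordinate $i$ in block $j$, move $a_i$ from $-\ell_i$ to $\ell_i$ at unit speed, keeping $v_j$ fixed. Put $\tau=|\tanh E_j|$. There are three contributions to the rate of change of $\ln w_b$.

- The term $\ln\cosh E_j$ changes at rate $\tau$.
- The vector $\hat a\zeta$ is constant when $|E_j|+\sqrt{v_j}>2$. Otherwise its speed in $\|\cdot\|$ is at most $2+|E_j|+\sqrt{v_j}\le4$. Through the numerator and $\bar\rho$, this contributes at most $8\gamma\mathbf 1\{|E_j|\le2\}$.
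- The law of $b_j$ in $\bar\rho$ changes. Negating $b_j$ moves $\hat a\zeta$ by at most $2\phi_j(|E_j|+\sqrt{v_j})\le2$. This contributes at most $\frac12(1-\tau^2)(e^{2\gamma}-1)\le(1-\tau)(e^{2\gamma}-1)$.

The total is at most $1$, because $8\gamma\le(1-\tanh2)(2-e^{2\gamma})$. Integrating proves (1).

**Step 2: the profile and two crude bounds.** Put $\Lambda=\sum_j\ln\cosh E_j$. A given value $a$ of $\ell X\zeta$ arises, for each $b$, from the input with $\ell X=a\zeta$. Summing over $b$ gives
$$\frac{u(a)}{r(a)}=\chi(a)\,\mathbb EF(a),\qquad F(a)=\frac{\kappa\,\rho(\hat a)}{\rho(a)\,e^{\Lambda}\bar\rho(a)},\tag{5}$$
where $\mathbb E$ averages over the partition.

We have $y^2/\cosh^2y\le y\tanh y\le2\ln\cosh y$. So under $\mathbb E^a$, the mean and the variance of $s(\hat a\zeta)$ both lie in $[0,2\Lambda]$, and $\mathbb E^a|s(\hat a\zeta)|\le3\Lambda+1$. Jensen's inequality gives
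$$\bar\rho(a)\ge\tfrac14e^{-(3\Lambda+1)/t^2}.\tag{6}$$

A block with $\phi_j<1$ has $|E_j|>1/2$ or $v_j>1/4$. In the first case $|E_j|\le5\ln\cosh E_j$, and the second case occurs for at most $4V$ blocks. Thus $\|a-\hat a\|\le5\Lambda+3V$. Together with (6), this shows that for every $a$ and every partition,
$$F(a)\le e^{KV}.\tag{7}$$

Let $\Delta^j$ be the restriction of $\Delta$ to block $j$, and put $\Gamma=\sum_j\|\Delta^j\|$. For every $b$, we have $\|\Delta\zeta\|\le\Gamma$ and $\|(\hat a-\hat a')\zeta\|\le3\Gamma$. The second bound holds because $\phi_j$ is $1$-Lipschitz in $E_j$, and a light block with $\phi_j>0$ has norm at most $2$.

Now $e^\Lambda\bar\rho(a)$ is the uniform average over $b$ of $e^{s(a\zeta)}\rho(\hat a\zeta)$. Hence $|\ln F(a)-\ln F(a')|\le(1+7\gamma)\Gamma$. Also $\mathbb E\sum_js(\Delta^j)^2\le|\Delta|_2^2+s_{\rm L}(\Delta)^2/m$. By (4), (7) and Cauchy–Schwarz,
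$$|F(a)-F(a')|\le e^{KV}\Gamma,\qquad\mathbb E\Gamma^2\le KmD^2.\tag{8}$$

**Step 3: good partitions.** Define $h=e^s\rho/\kappa$ and $Z(a)=\mathbb E_b\,h(a\zeta)$, with $b$ uniform. We claim that for each central $a$, with probability at least $1-e^{-t^3/40}$,
$$F(a)=1/Z(a)\quad\text{and}\quad Z(a)\ge1/K.\tag{9}$$

Reveal the blocks of the light coordinates in order. For each light block $j$, let
$$S_j^{(n)}=\sum_{\text{light }i\le n}a_i\big(\mathbf 1\{j(i)=j\}-1/m\big).$$
The increments are at most $t^{-5}$ and the total variance is at most $V/m$. By Bernstein's maximal inequality, $\max_n|S_j^{(n)}|\le t^{-2}$ except with probability $2e^{-t^3}$. Also $\mathbb Ee^{t^{10}v_j}\le2$, so $v_j\le1/4$ except with probability $e^{-t^3}$.

At a light coordinate $n$, the sum $\sum_j(S_j^{(n)})^2$ increases by
$$a_n^2(1-1/m)+2a_nS^{(n-1)}_{j(n)}.$$
The last term is a martingale difference, since $\sum_jS_j^{(n-1)}=0$. Stop when some $|S_j^{(n)}|$ exceeds $t^{-2}$. By Azuma's inequality, the stopped martingale ends above $-1/2$ except with probability $e^{-t^4/(32V)}\le e^{-t^3/32}$.

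Take a union bound, and use (4) to pass from the $S_j^{(d)}$ to the $E_j$. With the claimed probability, all light blocks satisfy $|E_j|\le2t^{-2}$ and $v_j\le1/4$, and
$$\sum_{\text{light }j}E_j^2\ge\sum_{\text{light }i}\ell_i^2-1.$$
Then $\hat a=a$, so $F=1/Z$ and $Z=e^\Lambda\bar\rho/\kappa$. The bounds $y^2/2-y^4/12\le\ln\cosh y\le y^2/2$ give $\Lambda\ge\ln\kappa-1$. Now (6) and $\ln\kappa\le t/2$ prove (9).

**Step 4: $Z$ varies slowly.** Write $\|\cdot\|_{L^p}$ for moment norms. We show that for central $a,a'$,
$$\|Z(a)-Z(a')\|_{L^2}\le t^{-6}D\big(1+\|Z(a)\|_{L^2}+\|Z(a')\|_{L^2}\big).\tag{10}$$

First, $\mathbb E_P\ln\rho\le\ln\mathbb E_Pr=0$ and $\mathbb E_P\|a\|\le3V$. Hence $\rho(0)\le e^{3\gamma V}$, and
$$h\le e^{2|s|+KV}\quad\text{on }\mathcal A.\tag{11}$$

Put $G(\zeta)=h(a\zeta)-h(a'\zeta)$ and $H(\zeta)=h(a\zeta)+h(a'\zeta)$. Since $\operatorname{Lip}(\ln h)\le2$, we have $|G(\zeta)|\le2H(\zeta)\|\Delta\zeta\|$. Let $\zeta,\zeta'$ come from independent uniform $b,b'$ and the same random partition. Then
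$$\mathbb E(Z(a)-Z(a'))^2=\mathbb E\,G(\zeta)G(\zeta'),\qquad\mathbb E(Z(a)+Z(a'))^2=\mathbb E\,H(\zeta)H(\zeta').$$

Condition on the entries of $b,b'$ for the light blocks, and average over the partition. The pairs $(\zeta_i,\zeta_i')$ are now independent. They are uniform for heavy $i$. For light $i$, they have the common law
$$\Pr(\zeta_i=z,\ \zeta_i'=z')=(1+\alpha z+\alpha'z'+\beta zz')/4,$$
where $\alpha,\alpha',\beta$ are the averages of $b_j$, $b_j'$ and $b_jb_j'$ over the $m$ light blocks. Let $\mathcal E$ be the event that all three are at most $\vartheta=m^{-1/4}$ in absolute value. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le6e^{-\sqrt m/2}$.

Define
$$\Xi=\|\Delta\zeta\|+\|\Delta\zeta'\|+|s_{\rm L}(\Delta)|+|s_{\rm L}(\Delta\zeta)|+|s_{\rm L}(\Delta\zeta')|+|s_{\rm L}(\Delta\zeta\zeta')|.$$
Conditionally, each signed sum here has independent terms bounded by $|\Delta_i|$, and its mean is at most $t^6D$ in absolute value by (4). Hence
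$$\|\Xi\|_{L^8}\le Kt^6D,\qquad\Pr(\Xi>Kt^6D)\le Ke^{-t^{12}/2}.\tag{12}$$
Hoeffding's lemma, applied first conditionally and then to $\alpha$, gives
$$\mathbb Ee^{\pm16s(a\zeta)}\le e^{128V+128s_{\rm L}(a)^2/m},$$
and the same bound holds for $a'$. By (4) and (11), $\|H(\zeta)\|_{L^8}\le e^{KV}$.

On $\mathcal E$, condition on $\zeta$ as well. The $\zeta_i'$ are independent, with means $\mu_i=0$ for heavy $i$ and $\mu_i=(\alpha'+\beta\zeta_i)/(1+\alpha\zeta_i)$ for light $i$. In particular $|\mu_i|\le3\vartheta$.

Construct $\zeta''$ as follows. Where $a_i=a_i'$, set $\zeta_i''=\zeta_i'$. Elsewhere, independently keep $\zeta_i''=\zeta_i'$ with probability
$$\pi_i=\frac{2(\mu_i\zeta_i')_+}{1+|\mu_i|}\le6\vartheta,$$
and otherwise set $\zeta_i''=-\zeta_i'$. The two unequal outcomes of $(\zeta_i',\zeta_i'')$ each have probability $(1-|\mu_i|)/2$, so $(\zeta',\zeta'')$ is exchangeable.

The vector $\omega=a\zeta'-a'\zeta''$ has entries $\Delta_i\zeta_i'\mathbf 1\{\zeta_i'=\zeta_i''\}$, and it is unchanged by the exchange. With all expectations conditional as above,
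$$|\mathbb E\,G(\zeta')|=\big|\mathbb E[h(a\zeta')-h(a'\zeta'')]\big|\le2\,\mathbb E\big[(h(a\zeta')+h(a'\zeta''))\|\omega\|\big]=2\,\mathbb E\big[H(\zeta')\|\omega\|\big].$$

Given $\zeta'$ too, the entries of $\omega$ are independent. So the conditional mean of $\|\omega\|$ is at most
$$\Big|\sum_{\text{light }i}\Delta_i\zeta_i'\pi_i\Big|+2\sqrt{6\vartheta}\,|\Delta|_2.$$
The quantity $\zeta_i'\pi_i$ is the same function of $(\zeta_i,\zeta_i')$ for every light $i$. It is therefore a combination of $1,\zeta_i,\zeta_i',\zeta_i\zeta_i'$ whose coefficients do not depend on $i$ and are at most $6\vartheta$ in absolute value. Thus the last display is at most $K\sqrt\vartheta\,\Xi$.

Removing the conditioning gives
$$\mathbb E\,G(\zeta)G(\zeta')\le K\,\mathbb E\big[H(\zeta)H(\zeta')\,\Xi^2(\sqrt\vartheta+\mathbf 1_{\mathcal E^c})\big].$$
On the event $\mathcal E^c\cup\{\Xi>Kt^6D\}$, use (12) and Hölder's inequality with exponents $8,8,4,2$. Off this event, bound $\Xi$ directly. We obtain
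$$\mathbb E(Z(a)-Z(a'))^2\le Kt^{12}D^2\Big(\sqrt\vartheta\;\mathbb E(Z(a)+Z(a'))^2+e^{KV-t^3}\Big).$$
Since $\sqrt\vartheta=t^{-25}$, this proves (10).

**Step 5: conclusion.** Let $A'$ be uniform on $\mathcal A$. For every partition, $\mathbb E_{A'}Z(A')=\bar z$, where $\bar z=\mathbb E_P[r\chi]\le1$.

The sum $s(A')$ is subgaussian with variance proxy $V$. By (11), $e^sr/\kappa\le e^{3|s|+KV}$. Splitting at $|s|=K'V$, for a large constant $K'$, gives $\mathbb E_P[r|s|]\le KV$. Hence $\bar z\ge1-KV/t^2\ge1-K/t$.

Let $M_*$ be the maximum of $\|Z(a)\|_{L^2}$ over central $a$. Average (10) over $a'=A'$, using $D\le3t^4$ when $A'$ is central. The probability that $A'$ is not central is at most $2e^{-t^7/2}$, and $\mathbb EZ(A')^2\le\mathbb Eh(A')^2\le e^{KV}$. So for central $a$,
$$\|Z(a)-\bar z\|_{L^2}\le Kt^{-2}(1+M_*).$$
This forces $M_*\le2$.

Now use (9) on the good partitions, and (7) and (8) on the others. For central $a,a'$,
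$$\mathbb EF(a)\le1+K/t,\qquad|\mathbb EF(a)-\mathbb EF(a')|\le Kt^{-6}D.$$
For noncentral $a$, (5) and (7) give $u(a)/r(a)\le e^{KV-t^2}\le1$. Thus $u/r\le1+K/t\le2$ everywhere.

For the Lipschitz bound there are three cases.

- If both points are central, the change in $\chi\,\mathbb EF$ is at most $KD/t^2$.
- If both have $|s|\ge t^4/2$, then (7) and (8) bound the change by $Ke^{KV-t^2/2}\sqrt m\,D\le D/t$.
- Otherwise $D\ge t^4/2$, and the change is at most $2\le D/t$. ∎

### B.4 Proof of Theorem 4

**Step 1: positive finite weights.** Apply Theorem 2 with $\eta=V^{-200}/2$, and call the residual $r_0$. It is even and has $P$-mean one. Let $t_n=\lceil K_1V(n+1)^2\rceil$ for a large absolute constant $K_1$.

Given $r_n$, let $u_n$ be the profile from Theorem 3 with $t=t_n$, and set $r_{n+1}=r_n(2-u_n/r_n)$. Then $r_{n+1}$ is even, has mean one, and satisfies
$$r_{n+1}\ge(1-K/t_n)\,r_n,\qquad\operatorname{Lip}(\ln r_{n+1})\le\operatorname{Lip}(\ln r_n)+2K/t_n.$$
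For large $K_1$, the hypotheses of Theorem 3 therefore hold at every stage.

We have $r_0=\sum_{j<n}2^{-j-1}u_j+2^{-n}r_n$. The last term tends to zero, since $0\le r_n(a)\le1/P(a)$. Hence
$$1=(1-\eta)u+\eta\sum_{n\ge0}2^{-n-1}u_n.$$
Choose the encoder publicly with these probabilities. By Theorem 1(a), the resulting compressor is lossless. The second component adds $\eta\sum_n2^{-n}t_n^{200}=O(1)$ expected bits. The total cost is at most
$$I\log_2e+O\big(\sqrt{I\ln(2V)}+\ln(2V)\big).\tag{13}$$

**Step 2: arbitrary weights.** Now allow $\ell_i\in[0,\infty]$, where $\ell_i=\infty$ means a noiseless coordinate. Coordinates with $\ell_i=0$ need no message.

Send the randomized response of each coordinate with $\ell_i>1+I$ directly. Each such coordinate has $I_i\ge\frac12\tanh^21>\frac14$, so there are at most $4I$ of them. Since $h_2(p)\le2\sqrt{p(1-p)}$, their total length exceeds their total capacity by at most $4I/\cosh(1+I)=O(1)$.

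The remaining coordinates satisfy $\ell_i^2\le(1+\ell_i)^2\tanh^2\ell_i\le2(2+I)^2I_i$. Apply Step 1 to them, with $V\le2(2+I)^3$. The parts are independent, so their combination is lossless by monotonicity of $\otimes$. By (13), its cost is at most
$$I\log_2e+O\big(1+\sqrt{I\ln(2+I)}\big).$$

**Step 3: general mechanisms.** Let $\psi_i=\frac12\ln(dP_i^+/dP_i^-)\in[-\infty,\infty]$. A tradeoff function determines the law of the likelihood ratio. By symmetry, $\psi_i$ under $P_i^+$ therefore has the law of $-\psi_i$ under $P_i^-$. This has three consequences.

- The weight $\ell_i=|\psi_i|$ has the same law under both inputs.
- Given $\ell_i$, the sign of $\psi_i$ is a randomized response with weight $\ell_i$. We use a fair sign when $\psi_i=0$.
- Given $\psi_i$, the law of $Y_i$ does not depend on the input, by sufficiency.

Include independent draws of the $\ell_i$ in $W$. The user privately rounds each $x_i$ to $\pm c$, independently and without bias, and applies Step 2 to the signs. The server then samples each $Y_i$ from its conditional law. All these constructions are Borel in $\ell$, and the output law is exact.

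For two corners, the overlap of the views is the average over $\ell$ of the conditional overlaps. By Step 2 and sufficiency, it is at least the overlap of the mechanism at opposite corners. Joint concavity extends this bound to all inputs, and Lemma 1 gives $f$-DP.

Finally, $\mathbb EI=\mathsf C\ln2$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\sqrt{I\ln(2+I)}\le\sqrt{\mathbb EI\cdot\ln(2+\mathbb EI)},$$
which proves the upper bound. Each encoder used has a fixed length, so the message length depends only on $W$.

**Lower bound.** For $X$ uniform on the corners, with information measured in bits,
$$\mathbb E|M|\ge H(M\mid W)\ge I(X;W,M)\ge I(X;Y).\tag{14}$$
If the output law is exact, the right side equals $\mathsf C$. ∎

### B.5 Proof of Corollary 1

With $\theta=c/A$,
$$\Big(1-h_2\Big(\frac{1+\theta}2\Big)\Big)\ln2=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}\le\frac{\theta^2}2(1+\theta^2).$$
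So $\mathsf C\le(1+c^2/A^2)b^*$, and Theorem 4 gives the upper bound.

For the lower bound, let $X$ be uniform on the corners and let $Y$ be the estimate. Unbiasedness and the MSE bound give $\mathbb E\langle X,Y\rangle=dc^2$ and $\mathbb E|Y|_2^2\le ABd$. Apply the Donsker–Varadhan inequality to the law of $X$ given $Y$. In nats, for every $\beta>0$,
$$I(X;Y)\ge\beta\,\mathbb E\langle X,Y\rangle-\tfrac12\beta^2c^2\,\mathbb E|Y|_2^2.$$
Taking $\beta=1/(AB)$ gives $I(X;Y)\ge dc^2/(2AB)$, and (14) completes the proof. ∎

### B.6 Proof of Theorem 5

The divergence between any two output laws is at most $d\epsilon(e^\epsilon-1)/(e^\epsilon+2)\le d\epsilon^2$ nats. This bounds the capacity.

Every pair of inputs that differ in all coordinates attains the tight guarantee. By Lemma 2, for a message $k$ with output $y$, the ratio $p_x(k)/P_x(y)$ is almost surely the same at both inputs of such a pair. Any two inputs admit a third that differs from both in all coordinates. The ratio therefore does not depend on $x$.

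Comparing $x$ with the input $y$ gives
$$p_x(k)=p_y(k)\,e^{-\epsilon\operatorname{dist}(x,y)}\le e^{-\epsilon\operatorname{dist}(x,y)},$$
where $\operatorname{dist}$ is Hamming distance. Hence, for every fixed $x$,
$$\mathbb E|M|\ge H(M\mid W)\ge\epsilon\,\mathbb E\operatorname{dist}(x,Y)\log_2e=\frac{2\epsilon d\log_2e}{e^\epsilon+2}.\qquad∎$$
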